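\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\dist}{dist}
\newcommand{\hC}{\widehat{\mathcal C}}
\newcommand{\sC}{\mathcal C^*}
\newcommand{\hS}{\widehat S}

\title{Change point detection with spike and slab priors:\\ an elementary proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Cappello, Madrid Padilla and Palacios (2021) says that a posterior mode computed from binned data locates every change point at a nearly optimal rate and has the right number of points. This note proves the first assertion directly, without any result on variable selection. The second assertion is false as stated, because a change inside a bin can be counted twice. A short argument bounds the number of surplus points and gives the full original conclusion whenever an explicit approximation error is small. For wider bins, the conclusion is recovered by merging nearby estimates, provided the jumps are not too large for the slab. The proofs use linear algebra and one $\chi^2$ union bound.

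\vskip 5mm
\textbf{Keywords}: Localization rate, posterior mode, binning, counterexample
\end{abstract}

\section{Introduction}
\label{sec:intro}

The basic problem of change point detection concerns observations
\[
Y_t=f_t+\epsilon_t,\qquad t=1,\dots,T,
\]
with independent $\mathcal N(0,\sigma^2)$ errors and known $\sigma$. The mean $f$ is piecewise constant. Its set $\sC$ of change points has $K$ elements, and its smallest jump has size $\kappa$. Theorem 1 of \citet{cmp}, hereafter CMP, asserts that an estimator $\hC$ derived from a spike and slab prior satisfies
\begin{equation}
\label{eq:claim}
P\Big(|\hC|=K,\ \ \max_{\eta\in\sC}\min_{\hat\eta\in\hC}|\hat\eta-\eta|\le \frac{c_0\sigma^2\log T}{\kappa^2}\Big)\to1 .
\end{equation}
All references to CMP are to the arXiv version of June 2021. I have not compared it with the later journal version.

On the frequentist side, results of this kind are known for $\ell_0$ penalized least squares \citep{yao,wyr,zef}. Two ideas used below come from that literature: comparing the optimal segmentation with a refinement of it, and excluding spurious points by a $\chi^2$ union bound. Those results do not apply here as they stand. A Gaussian spike does not produce a piecewise constant fit, and the penalty contains a determinant that depends on the selected locations.

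On the Bayesian side, \citet{gd} and \citet{kvc} prove consistency results for other priors. The only earlier argument for \eqref{eq:claim} that I know is that of CMP. It uses two eigenvalue bounds and a lemma on binning to check the five conditions of Theorem 4.1 of \citet{nh}, whose own proof sums posterior ratios over four classes of models. From \citet{nh} I borrow only the view of the posterior mode as a penalized ridge fit.

The argument of CMP takes the binned mean to have $K$ jumps, whereas it can have $2K$. This gap cannot be closed, so their theorem cannot be proved exactly as printed. The contributions of this note are as follows. $(i)$ It gives a self-contained proof of the localization bound in \eqref{eq:claim}, for the same estimator and all the tuning parameters that CMP allow. $(ii)$ It bounds $|\hC|-K$ by an explicit approximation error, which yields all of \eqref{eq:claim} when that error is below the logarithm of the number of bins. $(iii)$ It shows that merging nearby estimates removes the part of the error due to binning. $(iv)$ It gives counterexamples to \eqref{eq:claim}, one of which covers every admissible tuning.

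Section \ref{sec:method} defines the estimator. Section \ref{sec:theory} states the positive results and Section \ref{sec:counter} the counterexamples. Section \ref{sec:disc} compares the two proofs. Appendices \ref{app:not}--\ref{app:one} contain the whole proof of the main theorem, and the last two appendices prove $(iii)$ and $(iv)$.

\section{Method}
\label{sec:method}

Let $m$ divide $T$, and write $h=T/m$ and $[m]=\{1,\dots,m\}$. The bins and the binned data are
\[
\Lambda_j=\{(j-1)h+1,\dots,jh\},\qquad \widetilde Y_j=h^{-1/2}\sum_{t\in\Lambda_j}Y_t,\qquad j\in[m].
\]
CMP use the following working model, in which $\tilde f_0=0$ and the pairs $(Z_j,\tilde f_j-\tilde f_{j-1})$ are independent:
\begin{equation}
\label{eq:model}
\begin{array}{rcl}
\widetilde{\mathbf Y}\mid\tilde f&\sim&\mathcal N(\tilde f,\sigma^2I_m),\\
\tilde f_j-\tilde f_{j-1}\mid Z_j=0&\sim&\mathcal N(0,\sigma^2\tau_0^2),\\
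\tilde f_j-\tilde f_{j-1}\mid Z_j=1&\sim&\mathcal N(0,\sigma^2\tau_1^2),\\
Z_j&\sim&\mathrm{Bernoulli}(q).
\end{array}
\end{equation}
The positive hyperparameters $\tau_0,\tau_1,q$ are functions of $m$. Let $\hS\subseteq[m]$ be the support of a maximizer of $P(\mathbf Z\mid\widetilde{\mathbf Y})$. The estimator $\hC$ consists of one arbitrary point of $\Lambda_j$ for each $j\in\hS$.

\section{Theory}
\label{sec:theory}

The first subsection treats $\hC$ itself, and the second treats $\hC$ after merging.

\subsection{Localization rate and number of change points}

Model \eqref{eq:model} treats the initial level as a jump from zero. Accordingly, put $f_0=0$ and $\sC=\{t:f_t\ne f_{t-1}\}=\{\eta_1<\dots<\eta_K\}$. Let $\kappa_k=|f_{\eta_k}-f_{\eta_k-1}|$, $\kappa=\min_k\kappa_k$ and $\eta_{K+1}=T+1$.

\begin{assumption}
\label{as}
As $T\to\infty$, $K=O(1)$ and $\kappa^2T/(\sigma^2\log T)\to\infty$. For a sufficiently large constant $c_1$,
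\[
\Delta:=\min_{1\le k\le K}(\eta_{k+1}-\eta_k)\ge \frac{c_1\sigma^2\log T}{\kappa^2}.
\]
\end{assumption}

This is Assumption 1 of CMP, read with the usual convention that the last segment counts in the spacing \citep{wyr}. Section \ref{sec:counter} explains why the convention is needed.

Measured in bins, the $k$th change has position and signed size
\[
p_k=1+\frac{\eta_k-1}{h},\qquad \beta_k=\frac{\sqrt h}{\sigma}\,(f_{\eta_k}-f_{\eta_k-1}).
\]
Let $\alpha_k\in[0,1/2]$ be the distance from $p_k$ to the nearest integer, so that $\alpha_k=0$ when $\eta_k$ is the first point of a bin. Define the approximation error
\[
R=\sum_{k=1}^K\alpha_k^2\beta_k^2+\frac1{\tau_1^2}\sum_{k=1}^K\beta_k^2 .
\]
The first term is the cost of rounding the change points to the grid. The second compares the jumps with the width of the slab.

\begin{theorem}
\label{thm1}
Let Assumption \ref{as} hold. Suppose that $\tau_0\to0$, $q\asymp1/m$ and $\tau_1^2\asymp m^{1+3\delta}$ with $\delta>1$, and that for some constants $a,b>0$,
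\begin{equation}
\label{eq:m}
a\,\frac{\kappa^2T}{\sigma^2\log T}\le m\le b\,\frac{\kappa^2T}{\sigma^2\log m}.
\end{equation}
Then, with probability tending to one,
\[
\max_{\eta\in\sC}\min_{\hat\eta\in\hC}|\hat\eta-\eta|\le\frac{c_0\sigma^2\log T}{\kappa^2}
\qquad\text{and}\qquad
K\le|\hC|\le K+\frac{R}{\log m}.
\]
In particular, \eqref{eq:claim} holds if $R<\log m$. The constant $c_0$ and the required size of $c_1$ depend only on $a,b,\delta$.
\end{theorem}

CMP take the same $q$ and $\tau_1$, together with $\tau_0^2=o(1/m)$ and $m\asymp\kappa^2T/(\sigma^2\log T)$. Since $m\le T$, every such choice is covered. Their full conclusion \eqref{eq:claim} follows, for the unmodified estimator, in each of these cases.
\begin{itemize}
\item \emph{Narrow bins, arbitrary locations.} If $m\log m\ge T\sum_k\kappa_k^2/(3\sigma^2)$, then $R\le(3/4+o(1))\log m$. Suppose that $\max_k\kappa_k=O(\kappa)$ and $\kappa^2T/\sigma^2\ge T^{\varepsilon}$ for some $\varepsilon>0$. Then this case includes CMP's choice $m\asymp\kappa^2T/(\sigma^2\log T)$, provided its lower constant is large enough. The restriction $\kappa^2T/\sigma^2\ge T^\varepsilon$ can be dropped by taking $m\log m\asymp\kappa^2T/\sigma^2$ with a large lower constant, as \eqref{eq:m} permits.
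\item \emph{Changes on the grid.} If every $\alpha_k$ is zero, it suffices that $\sum_k\beta_k^2<\tau_1^2\log m$. This is the case in which the binned mean does have $K$ jumps.
\end{itemize}

\subsection{Wide bins}

For $r>0$, split the ordered set $\hC$ wherever two consecutive points are more than $r$ apart, and keep any one point of each group. Call the result $\hC_r$. This is the grouping that CMP use in practice (their Section 2) and leave out of their theory.

\begin{theorem}
\label{thm2}
In the setting of Theorem \ref{thm1}, suppose that $\sum_k\beta_k^2\le\tau_1^2\log m$. There is a constant $L$, depending only on $a,b,\delta$ and the bound on $K$, such that the Hausdorff distance between $\hC$ and $\sC$ is at most $Lh$ with probability tending to one. If $c_1>4L/a$, then $\hC_{2Lh}$ satisfies \eqref{eq:claim} with $c_0=L/a$.
\end{theorem}

With CMP's choice of $m$, the added condition holds as soon as $(\max_k\kappa_k/\kappa)^2\log T\le m^4$.

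\section{Counterexamples}
\label{sec:counter}

The examples below have $\sigma=1$ and $f_t=\kappa\mathbf 1\{t\ge\eta\}$, so that $K=1$. For large $T$ each satisfies Assumption \ref{as}, whatever the value of $c_1$, and each has $m\asymp\kappa^2T/\log T$.

\begin{proposition}
\label{prop}
Let $\tau_0,\tau_1,q$ be any hyperparameters allowed in Theorem \ref{thm1}.
\begin{enumerate}
\item[(a)] Let $T=2^n$, $\eta=\lfloor T/3\rfloor+1$ and $\kappa^2=(\log T)^2/T$. For every sequence $m\asymp\kappa^2T/\log T$ of divisors of $T$, $P(|\hC|\ge2)\to1$.
\item[(b)] Let $T=2^n$, let $h$ be the power of two in $[160\log T,320\log T)$, and let $\eta=(T+h)/2+1$ and $\kappa^2=160(\log T)/h\in(1/2,1]$. If $\delta<2$, then $P(|\hC|\ge2)\to1$.
\item[(c)] Let $m\to\infty$ through even integers, $\eta=T/2+1$ and $\kappa^2=m(\log T)/T$. If $T$ is a multiple of $m$ that grows fast enough, then $P(|\hC|=m)\to1$.
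\end{enumerate}
\end{proposition}

By (a), no choice of the implicit constants makes the printed theorem true. Part (b) has a jump of constant order and uses $m=\kappa^2T/(160\sigma^2\log T)$, the value chosen in CMP's proof. In both parts the second term of $R$ tends to zero, while in (c) the first term vanishes. Hence neither term can be deleted from Theorem \ref{thm1}. Part (c) also shows that the Hausdorff bound in Theorem \ref{thm2} needs some upper bound on the jumps.

Finally, the last segment cannot be left out of the spacing condition. If $\eta=T$ and $\kappa=T^{-1/4}$, the law of the data is within $o(1)$ in total variation of its law under $f=0$. Step 2 of Appendix \ref{app:one}, applied with $K=0$, then shows that $\hC$ is empty with probability tending to one.

\section{Discussion}
\label{sec:disc}

The proof of Theorem \ref{thm1} makes two comparisons. Adding one or two slabs cannot improve the mode, and this forces a selected bin near each change. Replacing the mode by the rounded true change points cannot improve it either, and this limits the number of selected bins.

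The proof needs neither a classification of models nor eigenvalue bounds for the design, which is also why $\tau_0\to0$ suffices. The normalized Gram matrix of the step design has largest eigenvalue of order $m$. Condition 4.5 of \citet{nh} therefore requires $\tau_0^2=o(m^{-2})$, which is more than CMP assume. The results here concern the joint mode only, and say nothing about CMP's fast approximation \textit{solo.cp}.

\appendix

\section{Notation for proofs}
\label{app:not}

Throughout, $T$ is large. By \eqref{eq:m}, $m\to\infty$, so we may assume $\tau_0\le1$ and $\tau_1\ge2$. Also,
\begin{equation}
\label{eq:scale}
h\le\frac{\sigma^2\log T}{a\kappa^2},\qquad \Delta\ge ac_1h,\qquad \beta_k^2\ge\frac{\log m}{b}.
\end{equation}

Write $y=\widetilde{\mathbf Y}/\sigma=\theta+\xi$, where $\xi\sim\mathcal N(0,I_m)$. For $u\in\mathbb R^m$, put $u_0=0$ and $(Du)_j=u_j-u_{j-1}$. Let $x_j$ be the indicator vector of $\{j,\dots,m\}$, so that $Dx_j$ is the $j$th unit vector. Let $j_k$ be an integer nearest to $p_k$. Put $j_k'=j_k+1$ if $p_k\ge j_k$, and $j_k'=j_k-1$ otherwise. Averaging each step of $f$ over the bins gives
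\begin{equation}
\label{eq:theta}
\theta=\sum_{k=1}^K\beta_k\big\{(1-\alpha_k)x_{j_k}+\alpha_kx_{j_k'}\big\}.
\end{equation}

For $S\subseteq[m]$, let $v_j=\tau_1^2$ if $j\in S$ and $v_j=\tau_0^2$ otherwise. Given that $\mathbf Z$ has support $S$, model \eqref{eq:model} makes $y$ a centered Gaussian vector with covariance $\Sigma_S=I+\sum_jv_jx_jx_j^\top$. Therefore $\hS$ minimizes $Q_S(y)+\pen(S)$, where
\begin{align}
Q_S(z)&=z^\top\Sigma_S^{-1}z=\min_{u\in\mathbb R^m}\Big\{\|z-u\|^2+\sum_{j=1}^m\frac{(Du)_j^2}{v_j}\Big\},\label{eq:ridge}\\
\pen(S)&=\log\det\Sigma_S+2|S|\log\frac{1-q}{q}.\nonumber
\end{align}
The second equality in \eqref{eq:ridge} is the usual ridge regression identity. Since $(Dz)_j=(z_j-u_j)-(z_{j-1}-u_{j-1})+(Du)_j$, it gives, by the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:lower}
Q_S(z)\ge\frac{(Dz)_j^2}{2+\tau_0^2}\qquad\text{for }j\notin S.
\end{equation}

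For $S\subseteq S'$, define the gain $G_{S,S'}=Q_S-Q_{S'}$. Because $I\preceq\Sigma_S\preceq\Sigma_{S'}$, we have $0\le G_{S,S'}(z)\le Q_S(z)\le\|z\|^2$. In particular, the square root of a gain $G$ is a seminorm, and $G(z\pm z')\le2G(z)+2G(z')$.

\section{Auxiliary lemmas for the proof of Theorem \ref{thm1}}
\label{app:aux}

The first lemma gives the cost of adding a slab and the cost of moving one.

\begin{lemma}
\label{lem:pen}
There is a constant $C$ such that, for all $S\subseteq[m]$ and $i,j\in[m]\setminus S$,
\begin{gather}
(3+3\delta)\log m-C\ \le\ \pen(S\cup\{j\})-\pen(S)\ \le\ \lambda:=(4+3\delta)\log m+C,\label{eq:addpen}\\
|\pen(S\cup\{i\})-\pen(S\cup\{j\})|\le C|i-j|.\label{eq:move}
\end{gather}
Consequently,
\begin{equation}
\label{eq:add}
G_{\hS,\hS\cup A}(y)\le|A|\lambda\qquad\text{for all }A\subseteq[m].
\end{equation}
\end{lemma}

\begin{proof}
By the matrix determinant lemma,
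\[
\pen(S\cup\{j\})-\pen(S)=\log\{1+(\tau_1^2-\tau_0^2)Q_S(x_j)\}+2\log\frac{1-q}q .
\]
By \eqref{eq:lower}, $1/3\le Q_S(x_j)\le\|x_j\|^2\le m$, which gives \eqref{eq:addpen}. Next,
\[
Q_S(x_i)\le2Q_S(x_j)+2|i-j|\le(2+6|i-j|)\,Q_S(x_j),
\]
and the same holds with $i$ and $j$ exchanged. This gives \eqref{eq:move}. Finally, the optimality of $\hS$ bounds the left side of \eqref{eq:add} by $\pen(\hS\cup A)-\pen(\hS)$.
\end{proof}

The second lemma bounds what can be gained by fitting noise.

\begin{lemma}
\label{lem:noise}
Let $N\subseteq[m]$ be nonrandom with $|N|=O(1)$. With probability tending to one,
\[
G_{S,S'}(\xi)\le(1+\delta)|A|\log m\qquad\text{for all nonempty }A\subseteq[m]\text{ and all }S\subseteq S'\subseteq N\cup A.
\]
\end{lemma}

\begin{proof}
It suffices to treat the largest of these gains, $G_{\emptyset,N\cup A}$. Its matrix $\Sigma_\emptyset^{-1}(\Sigma_{N\cup A}-\Sigma_\emptyset)\Sigma_{N\cup A}^{-1}$ has rank at most $|N|+|A|$ and eigenvalues in $[0,1]$. So $G_{\emptyset,N\cup A}(\xi)$ is stochastically dominated by $\chi^2_{|N|+|A|}$. Fix $t$ with $1/(1+\delta)<t<1/2$. By Chernoff's bound, the probability of failure is at most
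\[
\sum_{s\ge1}m^s\,(1-2t)^{-(|N|+s)/2}\,m^{-t(1+\delta)s}\to0.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm1}}
\label{app:one}

Let $w=1+\lceil32b(5+3\delta)\rceil$ and $W_k=\{j\in[m]:|j-j_k|\le w+1\}$. Take $c_1\ge(2w+4)/a$. By \eqref{eq:scale}, $j_{k+1}-j_k\ge2w+3$ for $k\le K$, where $j_{K+1}=m+1$. So the windows $W_k$ are disjoint and $j_K+w+1\le m$.

\paragraph{Step 1: with probability tending to one, $\hS$ meets every $W_k$.}
Suppose that $\hS\cap W_k=\emptyset$, and let $u$ attain the minimum in \eqref{eq:ridge} for $Q_{\hS}(y)$. We show that $u$ is nearly flat on $W_k$, and yet follows the data on both sides of the jump.

First add a slab at some $j\in W_k$ and leave $u$ unchanged. By \eqref{eq:add}, $(Du)_j^2(\tau_0^{-2}-\tau_1^{-2})\le\lambda$. Hence
\begin{equation}
\label{eq:flat}
|(Du)_j|\le\tau_0\sqrt{2\lambda}\qquad\text{for }j\in W_k.
\end{equation}

Next let $B=\{i,\dots,i+w-1\}$ with $i,i+w\in W_k$, and put $t=\bar y_B-\bar u_B$, where bars denote averages. Add slabs at $i$ and $i+w$, and add $t$ to $u$ on $B$. The term $\|y-u\|^2$ falls by $wt^2$. Only two increments of $u$ change, and $(d\pm t)^2/\tau_1^2\le d^2/\tau_0^2+t^2/2$ for every $d$. So the sum in \eqref{eq:ridge} rises by at most $t^2$, and \eqref{eq:add} gives
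\begin{equation}
\label{eq:track}
|\bar y_B-\bar u_B|\le\sqrt{\frac{2\lambda}{w-1}}\le\frac14\sqrt{\frac{\log m}{b}} .
\end{equation}

Apply this to $B_+=\{j_k+1,\dots,j_k+w\}$ and $B_-=\{j_k-w-1,\dots,j_k-2\}$. If $j_k\le w+1$, which forces $k=1$, take $B_-=\{0\}$ instead; all our vectors vanish there, so \eqref{eq:track} still holds. By \eqref{eq:theta}, $\bar\theta_{B_+}-\bar\theta_{B_-}=\beta_k$. Writing $\theta=(y-u)+u-\xi$ and using \eqref{eq:scale}, \eqref{eq:track} and \eqref{eq:flat}, we get
\[
\sqrt{\frac{\log m}b}\le|\beta_k|\le\frac12\sqrt{\frac{\log m}b}+(2w+3)\tau_0\sqrt{2\lambda}+|\bar\xi_{B_+}-\bar\xi_{B_-}|.
\]
On the right, the second term is $o(\sqrt{\log m})$, and the third is $O_P(1)$ because $B_\pm$ are nonrandom. So this inequality has probability tending to zero. Since $K=O(1)$, Step 1 follows.

If $j\in W_k$, every point of $\Lambda_j$ is within $(w+3)h$ of $\eta_k$. Step 1 thus gives the localization bound with $c_0=(w+3)/a$. It also gives $|\hC|\ge K$.

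\paragraph{Step 2: the number of surplus points.}
Work on the events of Step 1 and of Lemma \ref{lem:noise} with $N=\bigcup_kW_k$. Choose $i_k\in\hS\cap W_k$, and let $A=\hS\setminus\{i_1,\dots,i_K\}$. We may assume that $s:=|A|=|\hC|-K\ge1$.

We compare $\hS$ with $J=\{j_1,\dots,j_K\}$. To pass from $J$ to $\hS$, move each $j_k$ to $i_k$ and then add $s$ slabs. By Lemma \ref{lem:pen}, for some constant $C'$,
\[
\pen(\hS)-\pen(J)\ge s\{(3+3\delta)\log m-C'\}.
\]
Taking $u=\sum_k\beta_kx_{j_k}$ in \eqref{eq:ridge} and using \eqref{eq:theta} shows that $Q_J(\theta)\le R$. So the optimality of $\hS$ gives
\begin{align*}
\pen(\hS)-\pen(J)&\le Q_J(y)-Q_{\hS}(y)\le G_{J,J\cup\hS}(y)\\
&\le2Q_J(\theta)+2G_{J,J\cup\hS}(\xi)\le2R+2(1+\delta)s\log m.
\end{align*}
Together these bounds yield $s\{(1+\delta)\log m-C'\}\le2R$. Since $\delta>1$, it follows that $s\le R/\log m$ for large $m$. \qed

\section{Proof of Theorem \ref{thm2}}

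Let $S^*=\{j_k,j_k':k\le K\}$, which contains the support of $D\theta$. Taking $u=\theta$ in \eqref{eq:ridge} gives
\begin{equation}
\label{eq:full}
Q_S(\theta)\le\tau_1^{-2}\sum_k\beta_k^2\qquad\text{for }S\supseteq S^*.
\end{equation}
Put $M_S=D\Sigma_SD^\top=DD^\top+\mathrm{diag}(v_1,\dots,v_m)$. Then $Q_S(z)=(Dz)^\top M_S^{-1}Dz$. With $g_{m+1}=0$, this can be written as
\begin{equation}
\label{eq:dual}
Q_S(z)=\max_{g\in\mathbb R^m}\{2g^\top Dz-g^\top M_Sg\},\qquad g^\top M_Sg=\sum_{j=1}^m\{(g_j-g_{j+1})^2+v_jg_j^2\}.
\end{equation}
At the maximizer, $g^\top M_Sg=Q_S(z)$.

Fix an integer $\ell\ge w+2$, to be chosen below. Let $N=\{j\in[m]:\dist(j,S^*)<\ell\}$ and $U=\hS\cap N$. Work on the events of Step 1 and of Lemma \ref{lem:noise} for this $N$. Suppose that $s:=|\hS\setminus N|\ge1$. We derive incompatible bounds on $\Gamma:=G_{U,\hS}(\theta)$.

\paragraph{Lower bound.}
Comparing $\hS$ with $U$ gives
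\[
s\{(3+3\delta)\log m-C\}\le G_{U,\hS}(y)\le2\Gamma+2(1+\delta)s\log m,
\]
so $\Gamma\ge s\log m$. By \eqref{eq:full}, \eqref{eq:add} and Lemma \ref{lem:noise},
\[
Q_{\hS}(\theta)\le\log m+G_{\hS,\hS\cup S^*}(\theta)\le\log m+4K\lambda+2(1+\delta)s\log m\le C_1\Gamma,
\]
where $C_1=3+2\delta+4K(5+3\delta)$. Hence $0<Q_U(\theta)\le(1+C_1)\Gamma$.

\paragraph{Upper bound.}
We use the standard device of cutting off a test function. Let $g$ be the maximizer in \eqref{eq:dual} for $Q_U(\theta)$, and let $t=\max_{j\in S^*}|g_j|$. By Step 1, each $j\in S^*$ is within $w+2$ of some $i\in U$, and there $v_i\ge1$. Write $g_j$ as $g_i$ plus at most $w+2$ differences. The Cauchy--Schwarz inequality then gives $t^2\le(w+3)Q_U(\theta)$.

For $j\le m+1$, let $\phi_j=t\,(1-\dist(j,S^*)/\ell)_+$, and let $g_j'$ be the median of $-\phi_j$, $g_j$ and $\phi_j$. Then $g'=g$ on $S^*$ and $|g_j'|\le|g_j|$ for all $j$. Moreover, $g'$ vanishes outside $N$, and $U$ and $\hS$ agree inside $N$. The increments satisfy
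\[
|g_j'-g_{j+1}'|\le\max\{|g_j-g_{j+1}|,\,|\phi_j-\phi_{j+1}|\}.
\]
At most $4K\ell$ increments of $\phi$ are nonzero, and each has size at most $t/\ell$. Using $g'$ in \eqref{eq:dual} for $Q_{\hS}(\theta)$ therefore gives $Q_{\hS}(\theta)\ge Q_U(\theta)-4Kt^2/\ell$. Hence $\Gamma\le4K(w+3)Q_U(\theta)/\ell$.

\paragraph{Conclusion.}
Choose a constant $\ell$ that exceeds $4K(w+3)(1+C_1)$ for all $T$. The two bounds then contradict each other, so $\hS\subseteq N$. With Step 1, this bounds the Hausdorff distance by $Lh$, where $L=\ell+1$. If $c_1>4L/a$, then $\Delta>4Lh$. Estimates near the same change point are then at most $2Lh$ apart, and estimates near different change points are more than $2Lh$ apart. So $\hC_{2Lh}$ has exactly one point for each change point, at distance at most $Lh$ from it. \qed

\section{Proof of Proposition \ref{prop}}

\paragraph{Parts (a) and (b).}
In (a), $m\asymp\log T$ is a power of two and $p_1=1+m/3+o(1)$. Hence $\alpha_1\to1/3$, while $\beta_1^2\asymp\log T$ and $\log m\sim\log\log T$. In (b), $\alpha_1=1/2$ and $\alpha_1^2\beta_1^2=40\log T\ge40\log m$. In both cases $\alpha_1$ is bounded away from zero and
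\begin{equation}
\label{eq:split}
\liminf\frac{\alpha_1^2\beta_1^2}{\log m}>4(4+3\delta).
\end{equation}

By Step 1, it suffices to rule out that $\hS$ is a single point of $W_1$. Such an $\hS$ omits a point of $S^*=\{j_1,j_1'\}$, and $|(D\theta)_j|\ge\alpha_1\beta_1$ at both points. Let $G=G_{\hS,\hS\cup S^*}$. By \eqref{eq:lower} and \eqref{eq:full},
\[
G(\theta)\ge\frac{\alpha_1^2\beta_1^2}{2+\tau_0^2}-\frac{\beta_1^2}{\tau_1^2}=\Big(\frac12-o(1)\Big)\alpha_1^2\beta_1^2 .
\]
On the other hand, \eqref{eq:add} gives
\[
\sqrt{G(\theta)}\le\sqrt{G(y)}+\sqrt{G(\xi)}\le\sqrt{2\lambda}+\sqrt{G_{\emptyset,W_1}(\xi)} .
\]
As in Lemma \ref{lem:noise}, $G_{\emptyset,W_1}(\xi)$ is dominated by $\chi^2_{2w+3}$, so it is $O_P(1)$. By \eqref{eq:split}, the probability that both displays hold tends to zero.

\paragraph{Part (c).}
Here $\theta=\sqrt{\log T}\,x_j$ with $j=m/2+1$. The matrix $M_S$ is tridiagonal and strictly diagonally dominant, with positive diagonal and with $-1$ in every position next to the diagonal. Its Neumann series shows that all entries of $M_S^{-1}$ are positive. With $v=\tau_1^2-\tau_0^2$, the Sherman--Morrison formula gives, for $i\notin S$,
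\[
G_{S,S\cup\{i\}}(x_j)=\frac{v\,(M_S^{-1})_{ij}^2}{1+v\,(M_S^{-1})_{ii}}>0 .
\]
Let $\varepsilon_m>0$ be the minimum of this quantity over $S$ and $i\notin S$. It does not depend on $T$, so we may take $\log T\ge m^2/\varepsilon_m$. If some $i\in[m]$ is not in $\hS$, then \eqref{eq:add} gives
\[
m\le\sqrt{G_{\hS,\hS\cup\{i\}}(\theta)}\le\sqrt\lambda+\|\xi\|.
\]
Since $\|\xi\|=O_P(\sqrt m)$, this has probability tending to zero. \qed

\end{document}
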